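\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\pp}{\mathbf p}
\newcommand{\qq}{\mathbf q}
\newcommand{\rr}{\mathbf r}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\nn}{\mathbf n}
\newcommand{\dd}{\mathbf d}
\newcommand{\coord}{\mathbf e}
\newcommand{\zero}{\mathbf 0}
\newcommand{\JL}{\mathbf J^{\rm L}}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\cl}{cl}
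\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Second-Order Error Bound\\
in Nonsmooth Averaging Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the second-order averaging theorem of
Abdelfattah, Eisa and Stechlinski for piecewise smooth periodic systems. The
theorem assumes that the first averaged field vanishes and that the second
crosses its surfaces of discontinuity. It concludes that truncating the
averaged system causes an error $\OO(\epsilon^2)$ for times $\OO(1/\epsilon)$.
We show that, after the initial instant, the line segment joining the full and
the truncated trajectories meets none of these surfaces. The bound then follows
from one integration. The same segment also gives constants that are uniform in
the initial state, and an estimate for times $\OO(1/\epsilon^2)$. Finally, we
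treat the attracting surfaces that occur in extremum seeking, and we give
examples showing how the hypotheses must be read.
\end{abstract}

\section{Introduction}

\subsection{Error bounds in smooth and nonsmooth averaging}
Averaging replaces a time-periodic system in the canonical form
\begin{equation}\label{eq:canonical}
  \dot\x=\epsilon\f(\x,t,\epsilon),\qquad \x(0)=\x_0\in\real^n,
  \qquad 0<\epsilon\ll1,
\end{equation}
by an autonomous one \cite{SVM}. The first averaged field $\g_1$ is a time
average of $\f$. The second, $\g_2$, involves the Jacobian of $\f$, so it can
jump where $\f$ has a kink. This matters in control-affine extremum seeking
\cite{Durr}, where $\g_1=\zero$ and the averaged motion is driven by $\g_2$.

The authors in \cite{LMN} developed averaging of first and second order to
detect periodic solutions of discontinuous systems. Recently, the authors in
\cite{AES} used lexicographic derivatives \cite{Nesterov,KB} to define $\g_2$
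for continuous, piecewise smooth $\f$. They obtained $\OO(\epsilon)$ bounds for
the resulting system \cite[Theorem 4.11]{AES} and, as their main estimate, an
$\OO(\epsilon^2)$ bound on its truncation error
\cite[Theorem 4.16]{AES}.\footnote{Numbering and comparisons refer to the June
2026 version of \cite{AES}. A revision dated December 2026 announces the
$\OO(\epsilon^2)$ bound for piecewise analytic functions. We have not examined
the proof in that revision.}

\subsection{Transversality in discontinuous systems}
A field that crosses a surface sends every solution starting on it to the same
side. This is the classical route to forward uniqueness \cite[\S10]{Filippov}
(see also \cite{Cortes}), and it is the origin of our argument. Related
uniqueness criteria use a cone of admissible velocities \cite{Bressan}, or
Lipschitz conditions on regions with transversal boundaries \cite{LR}. Closest
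to our setting, the authors in \cite{BSKR} allowed any finite number of
intersecting surfaces and built a Lipschitz flow from time-to-impact maps.
Inequality \eqref{eq:ball} below is a form of their event-function condition.
The authors in \cite{AB} proved a linear perturbation estimate for generic
polygonal patchy fields in the plane. We use none of these theorems.

\subsection{Motivation and contributions}
\textbf{Motivation. The time spent on opposite sides of a surface}:
The proof in \cite{AES}, modeled on \cite{LMN}, rewrites $\g_2$ by integration
by parts and splits the time interval into four families of sets. It then uses
the $\OO(\epsilon)$ bound to estimate how long the two trajectories occupy
different pieces, and ends with Gronwall's lemma. The estimate of this time is
the delicate step, since it divides by a crossing speed that is itself of order
$\epsilon^2$.

\medskip\noindent
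\textbf{Contributions}:
We remove that step by applying transversality to every convex combination of
the two trajectories. The whole segment between them leaves the surfaces at
once and does not return within the time considered. The results are as follows.
\begin{itemize}
\item In Section~\ref{sec:second}, we prove the main theorem of \cite{AES}
(Theorem~\ref{thm:main}). Apart from the basic properties of Filippov's map, the
proof needs only the elementary Lemma~\ref{lem:segment}. It uses no
near-identity transformation, first-order averaging theorem, crossing-time
estimate or Gronwall inequality. No other result of this paper enters it.
\item In Section~\ref{sec:first}, we recover the companion $\OO(\epsilon)$
bounds by a classical argument. In Section~\ref{sec:uniform}, we strengthen the
main theorem to variable initial states and to times $\OO(1/\epsilon^2)$.
\item In Section~\ref{sec:esc}, we extend the bound to an attracting surface,
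and give examples where it fails under weaker readings of the hypotheses.
\end{itemize}

\section{Preliminaries}

\subsection{Lexicographic derivatives and Lie brackets}\label{sec:lex}
Let $\f$ be locally Lipschitz on an open subset of $\real^n$, and write
$\f'(\x;\uu)$ for its one-sided directional derivative. With
$\coord_1,\dots,\coord_n$ the standard basis, set
\[
 \f^{(0)}=\f'(\x;\cdot),\qquad
 \f^{(k)}=[\f^{(k-1)}]'(\coord_k;\cdot),\quad k=1,\dots,n.
\]
For lexicographically smooth functions, which include the continuous piecewise
$C^1$ functions, these maps exist and $\f^{(n)}$ is linear \cite{Nesterov,KB}.
Its matrix is the L-derivative $\JL\f(\x)$, which equals the Jacobian wherever
$\f$ is $C^1$. Each $\f^{(k)}$ is a pointwise limit of difference quotients.
Hence $\JL\f$ is measurable, is bounded by the local Lipschitz constant of $\f$,
and commutes with the time integrals below by dominated convergence. The L-Lie
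bracket of \cite{AES} is
\[
 [\f,\g]_{\rm L}=(\JL\g)\,\f-(\JL\f)\,\g .
\]

\subsection{Discontinuous ODE systems}
For a measurable, locally essentially bounded field $\g$, Filippov's map is
\[
 \F[\g](\y)=\bigcap_{r>0}\ \bigcap_{\mu(N)=0}
 \overline{\rm co}\;\g\big(B_r(\y)\setminus N\big),
\]
where $\mu$ is Lebesgue measure and $B_r(\y)$ is the ball of radius $r$ about
$\y$. For a time-dependent field it is formed at each fixed time. A Filippov
solution is an absolutely continuous curve with $\dot\y\in\F[\g](\y)$ almost
everywhere (a.e.). We use the following standard facts
\cite[\S\S4--7]{Filippov}.
\begin{itemize}
\item The map $\F[\g]$ is upper semicontinuous, with nonempty compact convex
values. It equals $\{\g(\y)\}$ where $\g$ is continuous.
\item If $\|\rr\|\le\delta$ a.e.\ near $\y$, then every element of
$\F[\g+\rr](\y)$ is within $\delta$ of $\F[\g](\y)$.
\item Solutions exist from every initial point, and can be continued as long as
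they stay in a compact subset of the domain.
\end{itemize}
Solutions are always taken to be maximally continued.

\section{Nonsmooth second-order averaging}

\subsection{The averaged systems and first-order bounds}\label{sec:first}
Let $X\subseteq\real^n$ be open and $\f:X\times\real\times[0,\epsilon_0]\to\real^n$.
We keep the labels of the assumptions in \cite{AES}, where (A4) supersedes an
assumption (A1) of lexicographic smoothness.
\begin{itemize}
\item[\textbf{(A2)}] $\f$ is locally Lipschitz, with period $T$ in $t$.
\item[\textbf{(A3)}] $\f$ depends analytically on $\epsilon$.
\item[\textbf{(A4)}] As a function of $\x$, $\f$ is continuous, and is
$C^\infty$ on each of finitely many disjoint open sets $X_k$ whose closures
cover $X$.
\end{itemize}
Put $\f_1(\x,t)=\f(\x,t,0)$ and $\f_2(\x,t)=2\,\partial_\epsilon\f(\x,t,0)$.
Regularity in one variable is understood to be locally uniform in the others,
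and each piece is understood to extend smoothly across its boundary, as in
\cite{Scholtes}. Thus, on each compact $K\subset X$ and uniformly in $t$,
\begin{equation}\label{eq:reg}
\begin{gathered}
 \f_1,\f_2\text{ are bounded},\qquad
 \f_1\text{ is Lipschitz in }\x,\qquad \f-\f_1=\OO(\epsilon),\\
 \f_2\text{ and }\partial_\x\f_1\text{ are Lipschitz in $\x$ on each }X_k\cap K.
\end{gathered}
\end{equation}
The assumptions are used in the same sense in \cite{AES}; see items (P1), (P7)
and (P8) in the proof of Theorem 4.16 there. Example~\ref{ex:holder} shows that
regularity up to the boundary cannot be omitted.

With brackets taken in the state variable, define
\begin{gather}
 \g_1(\y)=\frac1T\int_0^T\f_1(\y,t)\,dt,\qquad
 \w(\y,t)=\int_0^t\big(\f_1(\y,\tau)-\g_1(\y)\big)\,d\tau,\notag\\
 \g_2(\y)=\frac1T\int_0^T
 \big(\f_2+[\w,\f_1]_{\rm L}+[\w,\g_1]_{\rm L}\big)(\y,t)\,dt.\label{eq:g2}
\end{gather}
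By Section~\ref{sec:lex}, $\g_2$ is measurable and locally bounded. We write $Z$
for its set of discontinuities and $\F$ for $\F[\g_2]$. The full and the
truncated averaged systems are
\begin{align}
 \dot{\bar\y}&=\epsilon\g_1(\bar\y)+\frac{\epsilon^2}{2}\g_2(\bar\y)
   +\epsilon^3\tilde\g(\bar\y,t,\epsilon),\label{eq:full}\\
 \dot\zz_2&=\epsilon\g_1(\zz_2)+\frac{\epsilon^2}{2}\g_2(\zz_2).\label{eq:trunc}
\end{align}
As in \cite{AES}, $\tilde\g$ is any measurable remainder that is essentially
bounded on compact subsets of $X$, uniformly in $t$ and $\epsilon$. Solutions
are meant in the sense of Filippov. They start at $\x_0$, except in
Theorem~\ref{thm:uniform}.

The next lemma is the usual argument that a continuous selection of Lipschitz
functions is Lipschitz (compare \cite[Section 4.1]{Scholtes}).

\begin{lemma}\label{lem:segment}
Assume (A2)--(A4). For each compact $K\subset X$ there is $L>0$ such that
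\[
 \|\g_2(\pp)-\g_2(\qq)\|\le L\|\pp-\qq\|
\]
whenever the line segment $[\pp,\qq]$ lies in $K\setminus Z$.
\end{lemma}

\begin{proof}
Let $K'\subset X$ be a compact neighborhood of $K$. On $X_k\cap K'$ the
L-derivatives in \eqref{eq:g2} are Jacobians, and by \eqref{eq:reg} the
integrand is a sum of products of bounded Lipschitz functions. So $\g_2$ has a
common Lipschitz constant $L$ on these sets. By continuity, $L$ also serves on
each set $(\cl X_k\cap K)\setminus Z$.

Since $\g_2$ is continuous on $[\pp,\qq]$, this segment has a last point $\rr$
with $\|\g_2(\rr)-\g_2(\pp)\|\le L\|\rr-\pp\|$. If $\rr\ne\qq$, one of the
finitely many closed sets $\cl X_k$ contains points of $(\rr,\qq]$ arbitrarily
close to $\rr$, and hence contains $\rr$. The triangle inequality extends the
bound to those points, a contradiction.
\end{proof}

Before turning to the main theorem, we recover \cite[Theorem 4.11]{AES}. The
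proof is that of Besjes \cite{Besjes}; see also \cite[Section 2.8]{SVM}.

\begin{theorem}\label{thm:first}
Assume (A2)--(A4), and let the solution $\x$ of \eqref{eq:canonical} stay in a
fixed compact set $D\subset X$ for $0\le t\le\kappa/\epsilon$. For small
$\epsilon$, all solutions $\bar\y$ of \eqref{eq:full} and $\zz_2$ of
\eqref{eq:trunc} are defined on this interval, and there
$\|\x-\zz_2\|=\OO(\epsilon)$ and $\|\bar\y-\zz_2\|=\OO(\epsilon)$.
\end{theorem}

\begin{proof}
The function $\f_1-\g_1$ is Lipschitz in the state and has mean zero in time,
and $\x$ moves by $\OO(\epsilon)$ in one period. Hence the integral of
$\f_1-\g_1$ along $\x$ is $\OO(\epsilon)$ over each period, and $\OO(1)$ over
$[0,t]$ for $t\le\kappa/\epsilon$. Let $\uu$ be $\bar\y$ or $\zz_2$, and let
$K\subset X$ be a compact neighborhood of $D$. While $\uu$ stays in $K$, we have
$\dot\uu=\epsilon\g_1(\uu)+\OO(\epsilon^2)$, so
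\[
 \|\x(t)-\uu(t)\|\le C\epsilon+C\epsilon\int_0^t\|\x(\tau)-\uu(\tau)\|\,d\tau .
\]
Gronwall's lemma gives $\|\x-\uu\|\le Ce^{C\kappa}\epsilon$. For small
$\epsilon$ this keeps $\uu$ in the interior of $K$, so the bound holds on the
whole interval. Both claims follow.
\end{proof}

\subsection{The second-order bound}\label{sec:second}
The main theorem has two more assumptions.
\begin{itemize}
\item[\textbf{(A5)}] $\g_1\equiv\zero$.
\item[\textbf{(A6)}] (Crossing hypothesis.) $Z=Z_1\cup\dots\cup Z_q$, where
$Z_i=\{h_i=0\}$ with $h_i\in C^1(X)$, and $\nabla h_i(\y)\cdot\vv\neq0$ for all
$\y\in Z_i$ and $\vv\in\F(\y)$.
\end{itemize}

\begin{remark}
In \cite{AES}, the last condition is printed as $\nabla h_i\cdot\g_2\ne0$ on
$Z_i$, where $\g_2$ has several limiting values. It is identified there with the
crossing hypothesis of Filippov theory, and is used to conclude that solutions
spend zero time on $Z$ and pass through it monotonically. Our (A6) writes this
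hypothesis out. If the condition is imposed only on the lexicographic value of
$\g_2$, the theorem is false (Example~\ref{ex:pointwise}). The surfaces $Z_i$
may intersect or touch each other in any way.
\end{remark}

Under (A5), we use the slow time $s=\epsilon^2t/2$, and write $\y(s)$ and
$\zz(s)$ for $\bar\y(t)$ and $\zz_2(t)$. On any compact subset of $X$, systems
\eqref{eq:full} and \eqref{eq:trunc} give
\begin{equation}\label{eq:slow}
 \dist\big(\y',\F(\y)\big)\le\delta,\qquad \zz'\in\F(\zz)\qquad\text{a.e.},
 \qquad\text{where }\delta=\OO(\epsilon).
\end{equation}

\begin{theorem}[{\cite[Theorem 4.16]{AES}}]\label{thm:main}
Assume (A2)--(A6), and let $\x_0\in X$ and $\kappa>0$. There is $C>0$ such that,
for all small $\epsilon$, any solutions $\bar\y$ of \eqref{eq:full} and $\zz_2$
of \eqref{eq:trunc} starting at $\x_0$ are defined on $[0,\kappa/\epsilon]$ and
satisfy
\[
 \|\bar\y(t)-\zz_2(t)\|\le C\epsilon^2,\qquad 0\le t\le\kappa/\epsilon .
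\]
\end{theorem}

\begin{proof}
Let $I=\{i:h_i(\x_0)=0\}$. For $i\in I$, the set
$\nabla h_i(\x_0)\cdot\F(\x_0)$ is a compact interval that omits $0$. Replacing
$h_i$ by $-h_i$ if necessary, we take it to be positive. By continuity of
$h_i,\nabla h_i$ and upper semicontinuity of $\F$, there are $c>0$ and a closed
ball $B\subset X$ centered at $\x_0$ such that $B$ misses $Z_i$ for $i\notin I$,
and
\begin{equation}\label{eq:ball}
 \nabla h_i(\pp)\cdot\vv\ge c\qquad
 \text{for } i\in I,\quad \pp\in B,\quad \dist\big(\vv,\F(B)\big)\le c .
\end{equation}
Let $M$ bound the norms of these vectors $\vv$. The slow time runs over
$0\le s\le\kappa\epsilon/2$. So for small $\epsilon$ we have $\delta\le c$, both
solutions exist and stay in $B$, and $\|\y-\zz\|\le2Ms\le M\kappa\epsilon$.

For $0\le\theta\le1$, put $\pp_\theta=\theta\y+(1-\theta)\zz\in B$. By
\eqref{eq:slow} and \eqref{eq:ball}, for $i\in I$ and a.e.\ $s$,
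\begin{equation}\label{eq:monotone}
 \frac{d}{ds}h_i(\pp_\theta)
 =\theta\,\nabla h_i(\pp_\theta)\cdot\y'
 +(1-\theta)\,\nabla h_i(\pp_\theta)\cdot\zz'\ge c .
\end{equation}
As $\pp_\theta(0)=\x_0$, we get $h_i(\pp_\theta(s))\ge cs$. Therefore the
segment $[\y(s),\zz(s)]$ misses $Z$ for every $s>0$. In particular, $\F$ reduces
to $\g_2$ at both of its ends, and Lemma~\ref{lem:segment} gives
\begin{equation}\label{eq:lip}
 \|\y'-\zz'\|\le L\|\y-\zz\|+\delta\qquad\text{a.e.}
\end{equation}
Integrating,
$\|\y-\zz\|\le(LM\kappa\epsilon+\delta)\,\kappa\epsilon/2=\OO(\epsilon^2)$.
\end{proof}

\begin{remark}
The hypothesis in \cite{AES} that $\x(t)$ stays in a compact set is not needed
here. Moreover, the formula for $\g_2$ enters only through
Lemma~\ref{lem:segment}. The proof therefore applies to every locally bounded
field that satisfies (A6) and is Lipschitz on each of finitely many pieces.
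\end{remark}

\subsection{Uniform constants and longer times}\label{sec:uniform}
The proof of the main theorem is complete, and we now strengthen the statement.
If the initial state varies with $\epsilon$, or the time interval is longer,
the segment can meet a surface. Inequality \eqref{eq:monotone} then carries it
across in a time proportional to its length at first contact.

\begin{theorem}\label{thm:uniform}
Assume (A2)--(A6), and let $D\subset X$ be compact and $\kappa>0$. There are
$C,\epsilon_1>0$ such that, for $0<\epsilon\le\epsilon_1$ and
$0\le t\le\kappa/\epsilon^2$, any solutions of \eqref{eq:full} and
\eqref{eq:trunc} that stay in $D$ on $[0,t]$ satisfy
\[
 \|\bar\y(t)-\zz_2(t)\|\le C\big(\|\bar\y(0)-\zz_2(0)\|+\epsilon^3t\big).
\]
\end{theorem}

\begin{proof}
Cover $D$ by the interiors of finitely many balls as in \eqref{eq:ball}. Take
$c,L,M$ and a bound $H$ for the $\|\nabla h_i\|$ common to these balls, and take
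$\epsilon$ so small that $\delta\le c$. Choose $\rho>0$ so that the closed
$\rho$-ball about any point of $D$ lies in one of them, and put
$\sigma=\min\{\rho/(2M),1/(2L)\}$. With $E=\|\y-\zz\|$, it suffices to show
\begin{equation}\label{eq:step}
 E(s)\le C_0\big(E(0)+\delta s\big)\qquad\text{for }s\le\sigma,
\end{equation}
since at most $\lceil\kappa/(2\sigma)\rceil$ applications of \eqref{eq:step}
give the theorem.

If $E(0)\ge\rho/2$, then $E(s)\le E(0)+2M\sigma\le3E(0)$. Otherwise both curves
stay within $\rho$ of $\zz(0)$, hence in one ball of the cover, where
\eqref{eq:monotone} holds. For each surface $Z_i$ that the segment $[\y,\zz]$
meets, let $a_i$ be the first time it does so. At that time
$h_i\ge-HE(a_i)$ on the segment. By \eqref{eq:monotone}, the segment meets $Z_i$
only during $[a_i,a_i+HE(a_i)/c]$. On these intervals $\|\y'-\zz'\|\le2M$, and
off them \eqref{eq:lip} holds. Put $m(s)=\max_{[0,s]}E$ and $A=4MH/c$.
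Integrating and using $L\sigma\le1/2$, we get
\[
 m(s)\le2\big(E(0)+\delta s\big)+A\sum_{a_i<s}m(a_i).
\]
Induction on the number $N\le q$ of terms in the sum gives
$m(s)\le2(1+A)^N(E(0)+\delta s)$, which proves \eqref{eq:step}.
\end{proof}

For $t\le\kappa/\epsilon$, solutions that start in a compact set stay in a fixed
compact neighborhood of it when $\epsilon$ is small. So Theorem~\ref{thm:main}
holds uniformly for $\x_0$ in compact sets, and also for initial states that
differ by $\OO(\epsilon^2)$.

\section{Nonsmooth extremum seeking systems}\label{sec:esc}
For a scalar function $J$ and a constant vector $\mathbf a$, consider
\begin{equation}\label{eq:esc}
 \f(\x,t,\epsilon)=\big(J(\x)\cos t+\sin t\big)\coord_n+\frac\epsilon2\mathbf a .
\end{equation}
For $n=1$ and $\mathbf a=\zero$, this is the first extremum seeking law in
\cite{AES}. Here $\g_1=\zero$ and $\w=(J\sin t+1-\cos t)\coord_n$. Writing
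$\partial^{\rm L}_nJ$ for the last entry of $\JL J$, we find
\[
 [\w,\f_1]_{\rm L}=(\cos t-1)\,\partial_n^{\rm L}J\,\coord_n,\qquad
 \g_2=\mathbf a-\partial_n^{\rm L}J\,\coord_n .
\]

\subsection{Attracting surfaces}
At the minimizer of $J(x)=|x|$, the field $-\partial^{\rm L}_1J$ points toward
the discontinuity from both sides, so the crossing hypothesis fails. The error
bound still holds. The corresponding uniqueness result is classical
\cite[\S10]{Filippov}.

\begin{proposition}\label{prop:sliding}
Assume (A2)--(A5). Suppose that $Z\subseteq\{h=0\}$ near $\x_0$, where $h$ is
$C^1$, $h(\x_0)=0$, and $\nn=\nabla h(\x_0)$ is a unit vector. Suppose also that
$\g_2$ has limits $\g^\pm$ at $\x_0$ from $\{\pm h>0\}$, and that
$\dd=\g^+-\g^-$ satisfies $\nn\cdot\dd<0$. Then the conclusion of
Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Near $\x_0$ we have $\|\nabla h-\nn\|\le1/4$. If $\pm h(\pp)>0$ and
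$r=\|\pp-\x_0\|$ is small, the polygonal path through $\pp$, $\pp\pm2r\nn$,
$\x_0\pm2r\nn$, $\x_0$ therefore lies in $\{\pm h>0\}$, apart from its last
point. Lemma~\ref{lem:segment} gives $\|\g_2(\pp)-\g^\pm\|\le5Lr$. For
$s\le\kappa\epsilon/2$ both solutions stay within $\OO(\epsilon)$ of $\x_0$, so
\[
 \y'=\g^-+\lambda_\y\dd+\OO(\epsilon),\qquad
 \zz'=\g^-+\lambda_\zz\dd+\OO(\epsilon).
\]
Here each $\lambda$ is a measurable function of $s$ with values in $[0,1]$. It
equals $1$ when its curve is in $\{h>0\}$, and $0$ when its curve is in
$\{h<0\}$. With $\alpha(s)=\int_0^s(\lambda_\y-\lambda_\zz)$, we obtain
$\y-\zz=\alpha\dd+\OO(\epsilon^2)$.

By the mean value theorem and $\nn\cdot\dd<0$, there is $C_1$ such that
$h(\y)-h(\zz)$ and $\alpha$ have opposite signs whenever
$|\alpha|>C_1\epsilon^2$. At such times
$\alpha\alpha'=\alpha(\lambda_\y-\lambda_\zz)\le0$ a.e. Since $\alpha(0)=0$, it
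follows that $|\alpha|\le C_1\epsilon^2$ throughout.
\end{proof}

\subsection{Examples on the hypotheses}
The following examples use \eqref{eq:esc} with $\x_0=\zero$. We compare the
solutions at $t=2/\epsilon$, that is, at $s=\epsilon$.

\begin{example}\label{ex:pointwise}
It is not enough in (A6) to test the lexicographic value of $\g_2$. Take $n=1$,
$\mathbf a=\zero$, $J(x)=-|x|$ and $\tilde\g=\zero$. Then $g_2=1$ on
$[0,\infty)$ and $g_2=-1$ on $(-\infty,0)$, so $h(y)=y$ satisfies
$h'(0)g_2(0)\ne0$. Yet $y=s$ and $z=-s$ are solutions, and their distance
reaches $2\epsilon$.

Uniqueness for the truncated system does not repair this. Take
$X=\{(\xi,\eta):\xi<1\}$, $\mathbf a=(1,1)$ and $J=(1-\xi)\min(\eta,0)$. Then
\[
 \g_2(\xi,\eta)=\begin{cases}(1,1),&\eta\ge0,\\(1,\xi),&\eta<0,\end{cases}
\]
and $h=\eta$ satisfies $\nabla h\cdot\g_2=1$ on $Z=\{\eta=0\}$. Any truncated
solution has $\xi=s$ and $\eta'\ge s$, so it enters $\{\eta>0\}$ at once and
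equals $\zz=(s,s)$. For $\tilde\g=(0,-1)$, the full system has the solution
$\y=(s,s^2/2-2\epsilon s)$ on $0\le s\le4\epsilon$. At $s=\epsilon$ the distance
exceeds $\epsilon$.
\end{example}

\begin{example}\label{ex:holder}
It is not enough in (A4) that the pieces extend continuously to their
boundaries. Take $n=1$, $\mathbf a=\zero$, $J(x)=-\frac34|x|^{4/3}$ and
$\tilde\g=\zero$. Then $g_2(y)=y^{1/3}$ is continuous, so (A6) is vacuous. The
solutions $y=(2s/3)^{3/2}$ and $z=0$ reach a distance of order
$\epsilon^{3/2}$.
\end{example}

\section{Conclusion}
We proved the second-order averaging bound of \cite{AES} from one observation:
under the crossing hypothesis, the switching functions increase along every
convex combination of the two trajectories. For a common initial state and times
$\OO(1/\epsilon)$, the discontinuities of $\g_2$ therefore contribute nothing to
the error. On longer intervals, each passage through a surface enlarges the
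error by at most a fixed factor, which gives the bound $\OO(\epsilon^3t)$ up to
times $\OO(1/\epsilon^2)$.

\begin{thebibliography}{99}\small

\bibitem{AES} H.~Abdelfattah, S.~A. Eisa and P.~Stechlinski,
\emph{Nonsmooth high-order averaging theory with application to extremum seeking
optimization and control}, arXiv:2606.00969, June 2026.

\bibitem{AB} F.~Ancona and A.~Bressan,
\emph{Stability rates for patchy vector fields}, arXiv:math/0111109, 2001.

\bibitem{Besjes} J.~G. Besjes,
\emph{On the asymptotic methods for non-linear differential equations},
J. M\'ecanique, 8 (1969), pp.~357--372.

\bibitem{Bressan} A.~Bressan,
\emph{Unique solutions for a class of discontinuous differential equations},
Proc. Amer. Math. Soc., 104 (1988), pp.~772--778.

\bibitem{BSKR} S.~A. Burden, S.~S. Sastry, D.~E. Koditschek and S.~Revzen,
\emph{Event-selected vector field discontinuities yield piecewise-differentiable
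flows}, SIAM J. Appl. Dyn. Syst., 15 (2016), pp.~1227--1267; arXiv:1407.1775.

\bibitem{Cortes} J.~Cort\'es,
\emph{Discontinuous dynamical systems}, IEEE Control Syst. Mag., 28 (2008),
no.~3, pp.~36--73; arXiv:0901.3583.

\bibitem{Durr} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer and K.~H. Johansson,
\emph{Lie bracket approximation of extremum seeking systems},
Automatica, 49 (2013), pp.~1538--1552.

\bibitem{Filippov} A.~F. Filippov,
\emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{KB} K.~A. Khan and P.~I. Barton,
\emph{A vector forward mode of automatic differentiation for generalized
derivative evaluation}, Optim. Methods Softw., 30 (2015), pp.~1185--1212.

\bibitem{LMN} J.~Llibre, A.~C. Mereu and D.~D. Novaes,
\emph{Averaging theory for discontinuous piecewise differential systems},
J. Differential Equations, 258 (2015), pp.~4007--4032.

\bibitem{LR} R.~L\'opez Pouso and J.~Rodr\'iguez-L\'opez,
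\emph{Existence and uniqueness of Carath\'eodory and Filippov solutions for
discontinuous systems of differential equations},
Electron. J. Qual. Theory Differ. Equ., 2024, no.~50, pp.~1--19.

\bibitem{Nesterov} Y.~Nesterov,
\emph{Lexicographic differentiation of nonsmooth functions},
Math. Program., 104 (2005), pp.~669--700.

\bibitem{SVM} J.~A. Sanders, F.~Verhulst and J.~Murdock,
\emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.

\bibitem{Scholtes} S.~Scholtes,
\emph{Introduction to Piecewise Differentiable Equations}, Springer, 2012.

\end{thebibliography}
\end{document}
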